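# When Is ic-Cone-Convexlikeness Necessary for a Multiplier Rule? Equality Constraints and Sets Accessible by Cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach showed that ic-cone-convexlikeness yields Lagrange multipliers in set-valued vector optimization. We ask whether the converse holds almost everywhere as the right-hand side and the efficient value vary. We assume finite-dimensional image spaces, closed cones, a solid ordering cone, and a Souslin image. With at most one equality constraint, the converse holds almost everywhere. With $k\ge2$ equalities, it can fail on a set of positive measure, even for linear constraints and a continuous objective. The stability needed to restore it is decided exactly by a quantitative form of Nikodym's accessibility problem. We prove that the points at which a closed plane set can be reached by a straight power cusp form a null set, and we construct compact sets of positive measure that are accessible everywhere by cusps of quasipolynomial width. Consequently, for single-valued problems on Euclidean open sets with two smooth equalities, any Hölder exponent of the remaining data suffices. For $k\ge3$, we prove this for exponents above $1-1/k$.

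**Key Words.** ic-cone-convexlikeness, Lagrange multipliers, equality constraints, Nikodym sets, Hölder continuity.

## 1. Introduction

Let $Y$ and $Z$ be finite-dimensional spaces. Let $D\subset Y$ and $E\subset Z$ be closed convex cones with $\operatorname{int}D\neq\emptyset$ and $D\ne Y$. Let $F$ and $G$ be set-valued maps with nonempty values from a set $Q$ into $Y$ and $Z$. For $p\in Z$, consider the problem

$$(\mathrm P_p)\qquad \min F(x),\qquad \text{s.t. } x\in Q,\quad (G(x)-p)\cap(-E)\neq\emptyset .$$

The codimension $k$ of $\operatorname{span}E$ in $Z$ is the number of equality constraints. We write $\operatorname{cone}A=\{\lambda a:\lambda>0,\ a\in A\}$ and

$$K=D\times E,\qquad S=\operatorname{im}(F\times G)+K,\qquad C(s)=\operatorname{cone}(S-s).$$

We call $s=(y_0,p)$ a *solution pair* if $(x_0,y_0)$ is a weakly efficient solution of $(\mathrm P_p)$ for some $x_0$. Solution pairs belong to $S$.

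Sach (Ref. 1) calls a nonempty set $A$ *i-convex* if $\operatorname{int}A$ is convex and $A\subset\operatorname{cl}\operatorname{int}A$. Given $z_0\in(G(x_0)-p)\cap(-E)$, his ic-cone-convexlikeness assumption for $(\mathrm P_p)$ reads as follows.

**(A)** For some $\beta\in[0,1)$, the set $\operatorname{cone}(S-s-\beta(0,z_0))$ is i-convex.

It serves to derive the following multiplier rule.

**(M)** There exists $(y^*,z^*)\in D^+\times E^+$, with $y^*\ne0$, such that

$$\langle y^*,y-y_0\rangle+\langle z^*,z-p\rangle\ge0,\qquad \forall (y,z)\in\operatorname{im}(F\times G).\tag{1}$$

Here $D^+$ and $E^+$ are the dual cones. The earlier notion of near subconvexlikeness (Ref. 2) asks only that $\operatorname{cl}C(s)$ be convex. The two notions are compared in Refs. 1, 3, 4.

It is natural to ask how much stronger (A) is than (M). In a two-dimensional image space with a solid cone, a convexity condition of this kind is necessary for the alternative theorem, and this fails in higher dimensions (Ref. 5). Accordingly, the exact results of Refs. 6–7 concern a single constraint. For general cone constraints, strong duality is characterized through the convex hull of the image (Ref. 8), which does not tell whether $C(s)$ itself has any convexity.

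We show that the restriction on the dimension disappears once a null set of pairs is discarded, and that a restriction on $k$ takes its place. For $k\le1$, (A) and (M) are equivalent almost everywhere (Theorem 3.1). For $k\ge2$, their equivalence under a given modulus of stability amounts to a statement about closed subsets of $R^k$ (Theorem 3.2).

That statement has a classical background. A set of positive measure can be accessible at each of its points by a line (Nikodym, Ref. 9). Davies (Ref. 10) strengthened this and related it to the differentiation of functions of two variables. Recent quantitative work treats the size of the family of lines (Ref. 11) and neighborhoods of truncated Nikodym sets (Ref. 12). On the other hand, the density theorem forbids access by open cones. We need the intermediate case of cusps whose axes vary arbitrarily from point to point. To our knowledge, the results on this case in Section 2 are new.

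Throughout, $\operatorname{im}(F\times G)$ is assumed to be a Souslin set. This holds, for instance, if $Q$ is a Polish space and $F,G$ have Borel graphs. Then $S$ is also a Souslin set. Fix $d\in\operatorname{int}D$, a functional $d^*\in D^+$ with $\langle d^*,d\rangle=1$, and a complement $W_2\cong R^k$ of $\operatorname{span}E$ in $Z$. Put

$$e=(d,0),\qquad W_1=\ker d^*\times\operatorname{span}E,\qquad W=W_1\oplus W_2,\qquad L=\operatorname{span}K=Re\oplus W_1 .$$

We use a Euclidean norm for which $Re,W_1,W_2$ are orthogonal and $|e|=1$. The Lebesgue measure of a set $A$ is $|A|$.

A subset of $Y\times Z$ is *negligible* if its projection onto $W$ is a null set, and "almost every pair" refers to this notion. If $Y=R$, then $W=Z$, and the phrase means "for almost every right-hand side $p$".

We use two results of Sach.

**Lemma 1.1.** See Ref. 1, Proposition 2.2. A set $A$ is i-convex if and only if $\operatorname{cl}A$ is convex and $\operatorname{int}\operatorname{cl}A=\operatorname{int}A\neq\emptyset$.

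**Theorem 1.1.** See Ref. 1, Theorem 3.1(i). If a solution pair satisfies (A), then (1) holds for some nonzero $(y^*,z^*)\in D^+\times E^+$.

## 2. Sets Accessible by Cusps

In this section, $k\ge2$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It is subadditive, and

$$\omega(r)\ge\omega(1)r,\qquad 0\le r\le1.\tag{2}$$

Besides the Hölder moduli $r^\alpha$, $0<\alpha\le1$, we consider

$$\omega_*(r)=r^{1/\log\log(1/r)},\qquad \omega_\mu(r)=\exp\big(-(\log(1/r))^{\mu}\big),\quad 0<\mu<1 .$$

These functions are increasing and concave for small $r$, and we continue them by constants.

**Definition 2.1.** A point $q$ of a closed set $N\subset R^k$ is *$\omega$-accessible* if, for some unit vector $u$,

$$\liminf_{t\downarrow0}\ \omega(\operatorname{dist}(q+tu,N))/t>0 .$$

For $\omega(r)=r^\alpha$, this says that $N$ misses an open cusp with vertex $q$, axis $u$, and radius $ct^{1/\alpha}$ at distance $t$.

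**Definition 2.2.** A modulus $\omega$ is *$k$-admissible* if the $\omega$-accessible points of every closed subset of $R^k$ form a null set.

Clearly, a modulus that is dominated near $0$ by a $k$-admissible one is $k$-admissible.

**Theorem 2.1.**

(i) The modulus $\omega_*$ is $2$-admissible. Hence so is every Hölder modulus.

(ii) The modulus $r^\alpha$ is $k$-admissible if $1-1/k<\alpha\le1$.

**Proof.** We begin with a reduction common to both parts. Let $\varphi$ be continuous and increasing near $0$, with $0<\varphi(t)\le t$ and $\omega(\varphi(t))=o(t)$. Every $\omega$-accessible point of $N$ lies in one of the compact sets

$$\{q\in N:\ |q|\le n,\ \exists u,\ |u|=1,\ \operatorname{dist}(q+tu,N)\ge\varphi(t)\ \ \forall t\in(0,1/n]\}.$$

It is therefore enough to prove that $|A|=0$ whenever $A$ is compact, $\tau>0$, and each $q\in A$ has a unit vector $u$ with

$$\operatorname{dist}(q+tu,A)\ge\varphi(t),\qquad 0<t\le\tau.\tag{3}$$

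This property passes to compact subsets, so we may assume that $A$ has small diameter.

(i) Take $\varphi(t)=t^{2\log\log(1/t)}$, so that $\omega_*(\varphi(t))=t^{2-o(1)}$. Split $A$ into four compact sets according to the direction of $u$, and apply a rigid motion to each. After halving $\tau$, we may assume that $A\subset[0,1]^2$ and that each $(x,y)\in A$ has a slope $\theta\in[-1,1]$ with

$$\operatorname{dist}\big((x+t,y+t\theta),A\big)\ge\varphi(t),\qquad 0<t\le\tau.\tag{4}$$

The triples $(x,y,\theta)$ satisfying (4) form a compact set. Hence the least such slope $\theta(x,y)$ is a Borel function on $A$.

Let $\lambda$ be large, $\rho=\exp(-\lambda)$, and $\delta=\varphi(\rho^2)/2$. Then

$$\log(1/\delta)=\log2+4\lambda\log(2\lambda)\le5\lambda\log\lambda.\tag{5}$$

Write $A_x=\{y:(x,y)\in A\}$. For $\rho^2\le t\le\rho$, define a function on $R^2$ by

$$\nu_t(x+t,z)=\frac1{2\delta}\,\big|\{y\in A_x:\ |z-y-t\theta(x,y)|\le\delta\}\big| .$$

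Its integral is $|A|$. By (4), it vanishes outside

$$U_\lambda=\{q:\ \delta\le\operatorname{dist}(q,A)\le2\rho\}.$$

The Cauchy–Schwarz inequality gives

$$|A|^2\le|U_\lambda|\int\nu_t^2.\tag{6}$$

Expanding the square, with $\theta=\theta(x,y)$ and $\theta'=\theta(x,y')$, we get

$$\int\nu_t^2\le\frac1{2\delta}\int_0^1\!\int_{A_x}\!\int_{A_x}\mathbf 1\{|y-y'+t(\theta-\theta')|\le2\delta\}\,dy'\,dy\,dx.\tag{7}$$

We integrate (7) over $[\rho^2,\rho]$ against $dt/t$, a measure of total mass $\lambda$. Let $h=|y-y'|$. If $h\ge4\delta$, the indicator vanishes unless $t|\theta-\theta'|\in[h-2\delta,h+2\delta]$. Its integral is then at most

$$\log\frac{h+2\delta}{h-2\delta}\le\frac{8\delta}{h}.$$

If $h<4\delta$, we bound its integral by $\lambda$. Thus,

$$\int_{\rho^2}^{\rho}\Big(\int\nu_t^2\Big)\frac{dt}t\le\frac{|A|}{2\delta}\Big(8\delta\lambda+2\int_{4\delta}^1\frac{8\delta}h\,dh\Big)\le|A|\big(4\lambda+8\log(1/\delta)\big).$$

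Together with (5) and (6), this yields

$$|A|\le44\,|U_\lambda|\log\lambda.\tag{8}$$

Now take $\lambda_1$ large and $\lambda_{n+1}=6\lambda_n\log\lambda_n$. By (5), the sets $U_{\lambda_n}$ are pairwise disjoint. They lie in a bounded set, so (8) gives

$$|A|\sum_n 1/\log\lambda_n<\infty .$$

The numbers $a_n=\log\lambda_n$ satisfy $a_{n+1}=a_n+\log(6a_n)$. This gives first $a_n=O(n^2)$ and then $a_n=O(n\log n)$. Hence the series diverges, and $|A|=0$.

(ii) Choose $\gamma$ with $1/\alpha<\gamma<k/(k-1)$, and take $\varphi(t)=t^\gamma$. Assume that $\operatorname{diam}A<\tau$. For small $\rho$, cover the unit sphere by $O(\rho^{-(\gamma-1)(k-1)})$ closed caps with centers $u_i$ and radius $\rho^{\gamma-1}/2$. Let $A_i$ be the compact set of points of $A$ for which (3) holds with some $u$ in the $i$th cap.

If $q$ and $q+tu_i$ belong to $A_i$ and $t\ge\rho$, then $\operatorname{dist}(q+tu,A)\le t\rho^{\gamma-1}/2<t^\gamma$, contrary to (3). So each line parallel to $u_i$ meets $A_i$ in a set of diameter at most $\rho$. Therefore $|A_i|=O(\rho)$ uniformly in $i$, and

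$$|A|=O(\rho^{1-(\gamma-1)(k-1)}).$$

The exponent is positive, and we let $\rho\to0$. □

**Remark 2.1.** The $L^2$ method in (i) is that of Córdoba (Ref. 13). At a single length scale, it loses a factor $\log(1/\delta)$ and gives no conclusion here. The additional observation is that two rays issuing from the same vertical line cross at most once. The logarithm is therefore paid once for all the scales between $\rho^2$ and $\rho$.

Somewhat thinner cusps behave in the opposite way.

**Theorem 2.2.** Let $0<\mu<(k-1)/(k+1)$ and $\varepsilon>0$. There exists a compact set $N\subset[0,1]^k$, with $|N|>1-\varepsilon$, all of whose points are $\omega_\mu$-accessible. In particular, $\omega_\mu$ is not $k$-admissible.

The proof iterates the following lemma. Its digit construction is of the type used for Kakeya sets in Refs. 14–15; see Ref. 16 for comparable compression in higher dimensions. Here the tubes must also nearly fill a cube. Put $m=k-1$, write points as $(x,y)\in R\times R^m$, and let $\|\cdot\|$ be the maximum norm of $R^m$.

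**Lemma 2.1.** Let $\Lambda\ge2$, let $n\ge2$ be an integer, and let $\delta=(1-1/\Lambda)n^{-n}$. There is a finite family of affine maps $\ell:R\to R^m$, with $\|\ell'\|\le1/\Lambda$, such that:

(i) the tubes $\{(x,y):0\le x\le1,\ y\in\ell(x)+[0,\delta]^m\}$ lie in $[0,1]^k$, have disjoint interiors, and have total volume $(1-1/\Lambda)^m$;

(ii) the open set $B=\bigcup_\ell\{(x,y):\Lambda<x<5\Lambda,\ \|y-\ell(x)\|<20\delta\}$ has volume at most $4\Lambda(56/n)^m$.

**Proof.** Put $f_i=\Lambda(5-4i/n)$, and take the $n^{nm}$ maps

$$\ell(x)=\sum_{i=1}^n n^{-i}(1-x/f_i)\,a_i,\qquad a_i\in\{0,\dots,n-1\}^m .$$

The bound on $\ell'$ follows from $f_i\ge\Lambda$.

For $0\le x\le1$, the numbers $c_i=1-x/f_i$ satisfy $1\ge c_1\ge\dots\ge c_n\ge1-1/\Lambda$. Hence $\ell(x)\in[0,1-n^{-n}]^m$. Given two different digit strings, choose a coordinate in which they differ, and let $i$ be the first index at which they differ in that coordinate. The corresponding coordinates of $\ell(x)$ differ by at least

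$$c_i\Big(n^{-i}-\sum_{j=i+1}^n(n-1)n^{-j}\Big)=c_in^{-n}\ge\delta .$$

This proves (i).

For $\Lambda<x<5\Lambda$, choose $i\in\{1,\dots,n\}$ with $0\le x-f_i\le4\Lambda/n$. Then $|1-x/f_i|\le4/n$, and $|1-x/f_j|\le4$ for every $j$. The terms with $j\ge i$ thus contribute at most $8n^{-i}$ in norm. So the section of $B$ at $x$ is covered by $n^{m(i-1)}$ cubes of side $56n^{-i}$, one for each choice of $a_1,\dots,a_{i-1}$. This proves (ii). □

**Proof of Theorem 2.2.** Since $\mu<m/(m+2)$, we can fix $\eta>0$ with

$$\mu\,[1+2(1+\eta)/m]<1.\tag{9}$$

For a large integer $J$ and for $j\ge0$, put

$$\Lambda_j=(j+J)^{1+\eta},\qquad n_j=\lceil\Lambda_j^{2/m}\rceil,\qquad \delta_0=1,\qquad \delta_{j+1}=\delta_j(1-1/\Lambda_j)n_j^{-n_j}.$$

Note that $\delta_{j+1}\le\delta_j/4$.

A cell of generation $j$ will be the image of $[0,1]^k$ under a map

$$\Phi(x,y)=(\bar x+2^{-j}x,\ \bar y+2^{-j}x\theta+\delta_jy),$$

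and $\theta\in R^m$ is called its slope. Generation $0$ consists of the unit cube, with slope $0$. Given a cell of generation $j$, apply its map $\Phi$ to the tubes of Lemma 2.1 with parameters $\Lambda_j,n_j$. Cut each image in two at the midpoint of its $x$-range. The pieces are the children of the cell. Their slopes differ from that of the parent by at most $2^j\delta_j/\Lambda_j$. In particular, all slopes have norm at most $1$.

Let $P_j$ be the union of the cells of generation $j$, and let $B_j$ be the union of the corresponding sets $\Phi(B)$. The cells of one generation have disjoint interiors. Hence

$$|P_{j+1}|=(1-1/\Lambda_j)^m|P_j|,\qquad |B_j|\le4\cdot56^m/\Lambda_j .$$

For large $J$, the compact set $N=\bigcap_jP_j\setminus\bigcup_jB_j$ therefore has measure greater than $1-\varepsilon$.

Let $q\in N$. By König's lemma, there is an infinite chain of cells containing $q$, each a child of the preceding one. Their slopes $\theta_j$ converge to some $\theta$, and

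$$\|\theta-\theta_{j+1}\|\le\sum_{i>j}2^i\delta_i/\Lambda_i\le2^{j+2}\delta_{j+1}/\Lambda_j.\tag{10}$$

We claim that

$$\operatorname{dist}(q+t(1,\theta),N)\ge\delta_{j+1},\qquad \forall t\in I_j:=[2\Lambda_j2^{-j},\,4\Lambda_j2^{-j}].\tag{11}$$

Let $\Phi$ be the map of the cell of generation $j$ in the chain, and let $\ell$ be the affine map that produces the next cell. The image under $\Phi$ of the graph of $\ell$ is a line of slope $\theta_{j+1}$. Measure distances to this line in the $y$-variable, with the norm $\|\cdot\|$. The point $q$ is within $\delta_{j+1}$ of it. By (10), the point $q+t(1,\theta)$ is within $17\delta_{j+1}$ of it.

If $|q'-q-t(1,\theta)|<\delta_{j+1}$, then $q'$ is within $19\delta_{j+1}$ of the line. Moreover, the first coordinate of $\Phi^{-1}(q')$ lies in $(2\Lambda_j-1,4\Lambda_j+2)\subset(\Lambda_j,5\Lambda_j)$. So $q'\in B_j$, which proves (11).

The endpoints of $I_j$ tend to $0$, and the right endpoint of $I_{j+1}$ is at least the left endpoint of $I_j$. Thus every small $t>0$ lies in some $I_j$, and then $j=O(\log(1/t))$. On the other hand,

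$$\log(1/\delta_{j+1})=O(j\,n_j\log n_j)=O(j^{1+2(1+\eta)/m}\log j).$$

By (9), $(\log(1/\delta_{j+1}))^\mu=o(\log(1/t))$. Hence (11) gives $\omega_\mu(\operatorname{dist}(q+t(1,\theta),N))/t\to\infty$. □

The last result of this section adds variables in which only an error of small linear order is required. They will account for the objectives and the inequalities.

**Proposition 2.1.** Let $\omega$ be $k$-admissible, and let $N\subset W=W_1\oplus W_2$ be closed. Almost every $w\in N$ has the following property. For all $a\in W_1$, all unit vectors $b\in W_2$, and all $\varepsilon>0$, there exist $t\in(0,\varepsilon)$ and $w'\in N$ with

$$|w_1'-w_1-ta|<\varepsilon t,\qquad \omega(|w_2'-w_2-tb|)<\varepsilon t.\tag{12}$$

**Proof.** Let $T$ run through a countable dense set of linear maps $W_2\to W_1$, and let $\varepsilon>0$ be rational. Denote by $N(T,\varepsilon)$ the set of $w\in N$ for which, for some unit vector $b$, system (12) with $a=Tb$ has no solution $t\in(0,\varepsilon)$, $w'\in N$. This set is closed, since the inequalities are strict and the sphere is compact. Approximating $a$ by $Tb$ and decreasing $\varepsilon$, we see that these sets cover all the exceptional points.

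Fix $T$, $\varepsilon$, and $a_0\in W_1$, and consider the closed set

$$N'=\{q\in W_2:(a_0+Tq,q)\in N\}.$$

Let $(a_0+Tq,q)\in N(T,\varepsilon)$, with associated vector $b$. We claim that $q$ is an $\omega$-accessible point of $N'$. Otherwise, along a sequence $t\downarrow0$, there are $q'\in N'$ with $\omega(|q'-q-tb|)=o(t)$. By (2), also $|q'-q-tb|=o(t)$. Then $w'=(a_0+Tq',q')$ solves (12) for small $t$, a contradiction.

Thus all the sections of $N(T,\varepsilon)$ parallel to the graph of $T$ are null, and Fubini's theorem applies. □

## 3. Necessity of ic-Cone-Convexlikeness

We return to $(\mathrm P_p)$, with any $k\ge0$. We first remove the parameter $\beta$, so that (A) depends on $s$ alone.

**Lemma 3.1.** Condition (A) holds if and only if $C(s)$ is i-convex.

**Proof.** Put $v=(0,z_0)$ and $C_\beta=\operatorname{cone}(S-s-\beta v)$, so that $C_0=C(s)$. Since $-v\in K$, we have $C_\beta\subset C_0$. Since $s+v\in S$ and $\beta<1$, we have $v\in C_\beta$.

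Suppose that $C_\beta$ is i-convex. Then $\operatorname{cl}C_\beta$ is a convex cone containing $v$ and $S-s-\beta v$, so it contains $S-s$. Thus $C_\beta\subset C_0\subset\operatorname{cl}C_\beta$, and $C_0$ is i-convex by Lemma 1.1. For the converse, take $\beta=0$. □

For $s\in S$, condition (M) says that some linear functional $\xi$ with $\xi(e)=1$ is nonnegative on $S-s$. Suppose that at least one point of $S$ satisfies (M). Let $g$ be the supremum of the affine functions $h$ on $W$ such that $h(w)\le r$ whenever $w+re\in S$. Then $g$ is a proper convex function whose epigraph contains $S$. Put $\sigma(w)=w+g(w)e$ and

$$\Gamma=\{w\in\operatorname{int}\operatorname{dom}g:\ g\text{ is differentiable at }w,\ \sigma(w)\in S\}.$$

The set $\Gamma$ is Souslin, hence measurable.

If $w+re\in S$ satisfies (M), then $r-\xi(\cdot-w)$ is one of the functions $h$, so $r=g(w)$. The boundary of $\operatorname{dom}g$ is null, and $g$ is differentiable almost everywhere in the interior (Ref. 17, Theorem 25.5). Therefore,

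$$\text{almost every point of }S\text{ satisfying (M) belongs to }\sigma(\Gamma).\tag{13}$$

For $w\in\Gamma$, the derivative of $\sigma$ is $\sigma'(w)v=v+\langle\nabla g(w),v\rangle e$. The set

$$H_w=\{\sigma'(w)v+re:\ v\in W,\ r>0\}$$

is an open half-space, and the convexity of $g$ gives

$$C(\sigma(w))\subset\operatorname{cl}H_w.\tag{14}$$

**Lemma 3.2.** Let $w\in\Gamma$ and $s=\sigma(w)$. Suppose that every $v\in W$ with $|v_2|\in\{0,1\}$ has the following property:

$$\forall\varepsilon>0,\ \exists t>0,\ \exists l\in L:\qquad |l|\le\varepsilon t,\quad s+t\sigma'(w)v+l\in S.\tag{15}$$

Then $C(s)$ is i-convex.

**Proof.** The cone $K$ has interior points relative to $L$. Choose $\kappa\in K$ such that $\kappa+l\in K$ for all $l\in L$ with $|l|\le1$.

Let $h\in H_w$, rescaled so that its $W_2$-component has norm $0$ or $1$. Choose $\varepsilon>0$ with $h-\varepsilon\kappa\in H_w$, and write $h-\varepsilon\kappa=\sigma'(w)v+re$ with $r>0$. The vectors $v$ and $h$ have the same $W_2$-component. With $t$ and $l$ from (15),

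$$s+th=[s+t\sigma'(w)v+l]+tre+(\varepsilon t\kappa-l)\in S+K=S .$$

So $H_w\subset C(s)$. By (14), $C(s)$ is i-convex. □

**Theorem 3.1.** Under the standing assumptions of Section 1:

(i) Almost every solution pair satisfying (A) satisfies (M).

(ii) At almost every solution pair $s$ satisfying (M), the set $\operatorname{cl}C(s)$ is a closed half-space. In particular, near subconvexlikeness holds there.

(iii) If $k\le1$, then (A) and (M) are equivalent at almost every solution pair.

**Proof.** (i) Apply Theorem 1.1. If $y^*=0$, then $z^*\neq0$ supports the convex hull of $\operatorname{im}G+E$ at $p$. So $p$ lies on the boundary of this fixed convex set, and such pairs form a negligible set.

For (ii) and (iii), it is enough by (13) to consider $s=\sigma(w)$ for almost every $w\in\Gamma$. We use a consequence of the theorems of Lebesgue and Fubini: for a fixed subspace $V\subset W$, almost every $w\in\Gamma$ is a density point of $\Gamma\cap(w+V)$ relative to $w+V$. At such a point, for each $v\in V$, there are $w^t\in\Gamma\cap(w+V)$ with $w^t=w+tv+o(t)$. Hence

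$$\sigma(w^t)=s+t\sigma'(w)v+o(t),\qquad \sigma(w^t)\in S.\tag{16}$$

(ii) Take $V=W$. Adding $tre\in K$ to (16), dividing by $t$ after subtracting $s$, and letting $t\downarrow0$, we get $H_w\subset\operatorname{cl}C(s)$. Now use (14).

(iii) Take $V=W_1$. The error term in (16) then lies in $L$. This proves, for any $k$, that

$$\text{for almost every }w\in\Gamma,\text{ property (15) holds for all }v\in W_1.\tag{17}$$

For $k=0$, Lemma 3.2 now applies.

Let $k=1$. Take for $V$ the lines spanned by $(a,1)$, where $a$ runs through a countable dense subset of $W_1$. For almost every $w\in\Gamma$ and each of the vectors $v=\pm(a,1)$, we have $w+tv\in\Gamma$ for arbitrarily small $t>0$. Then (15) holds with $l=\sigma(w+tv)-s-t\sigma'(w)v\in Re$.

Replacing $a$ by $a'$ changes $l$ by a vector of $L$ of norm $O(t|a-a'|)$. So (15) extends to all $v$ with $|v_2|=1$. Lemmas 3.1–3.2 and part (i) complete the proof. □

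For $k\ge2$, there are uncountably many directions in $W_2$, and each must be reached exactly. We need to know the cost of correcting a small error in the equalities.

**Definition 3.1.** A point $s\in S$ is *$\omega$-stable* with constant $c>0$ if, for every $b\in W_2$ with $|b|\le1/c$, there exists $l\in L$ with

$$|l|\le c\,\omega(|b|),\qquad s+b+l\in S .$$

**Theorem 3.2.** Fix $Y,Z,D,E$ with $k\ge2$, and let $\omega$ be a modulus. The following statements are equivalent:

(a) $\omega$ is $k$-admissible.

(b) For all $Q,F,G$ with Souslin image, (A) and (M) are equivalent at almost every $\omega$-stable solution pair.

If (a) fails, then (b) fails for a problem in which $Q$ is open and convex, $G$ is linear, and $F$ is the sum of a linear map and a map with modulus of continuity $\omega$.

**Proof.** (a) $\Rightarrow$ (b). Let $\Gamma_n$ be the set of $w\in\Gamma$ such that $\sigma(w)$ is $\omega$-stable with constant $n$. In view of Theorem 3.1(i), Lemmas 3.1–3.2, (13), and (17), it is enough to verify (15) for almost every $w\in\Gamma_n$ and all $v=(a,b)$ with $|b|=1$.

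Apply Proposition 2.1 to $N=\operatorname{cl}\Gamma_n$; no measurability of $\Gamma_n$ is needed. Let $w\in\Gamma_n$ be a nonexceptional point, and put $s=\sigma(w)$. Given $v$ and $\varepsilon$, take $t\in(0,\varepsilon)$ and $w'$ as in (12). Since the inequalities are strict, we may take $w'\in\Gamma_n$.

Put $b'=w_2+tb-w_2'$. Then $\omega(|b'|)<\varepsilon t$. For small $\varepsilon$, this gives $|b'|\le1/n$ and, by (2), $|b'|\le\varepsilon t/\omega(1)$. The stability of $\sigma(w')$ provides $l'\in L$ with

$$|l'|\le n\varepsilon t,\qquad \tilde s:=\sigma(w')+b'+l'\in S .$$

The $W_2$-component of $\tilde s$ is exactly $w_2+tb$. Hence

$$l:=\tilde s-s-t\sigma'(w)v\in L .$$

We have $|w'-w-tv|=O(\varepsilon t)$ and $t<\varepsilon$, and $\sigma$ is differentiable at $w$. Therefore $|l|/t\to0$ as $\varepsilon\to0$. This proves (15).

(b) $\Rightarrow$ (a). Suppose that the $\omega$-accessible points of a closed set $N_0\subset W_2$ do not form a null set. Then, for some $n$, the closed set of points $q\in N_0$ that have a unit vector $u$ with

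$$\omega(\operatorname{dist}(q+tu,N_0))\ge t/n,\qquad 0<t\le1/n,\tag{18}$$

has positive measure. Choose a compact subset $N$ of it, of positive measure, that lies in an open ball $U$ of diameter $1/n$. The function $\psi=\omega(\operatorname{dist}(\cdot,N))$ has modulus of continuity $\omega$. Define

$$Q=W_1\times U,\qquad (F(w),G(w))=w+\psi(w_2)e .$$

Let $\xi=(d^*,0)$. This functional vanishes on $W$, is nonnegative on $K$, and satisfies $\xi(e)=1$. In particular, $\langle d^*,F(w)\rangle=\psi(w_2)\ge0$ on $Q$.

Let $w\in W_1\times N$ and $s=w$. The point $w$ is feasible for $p=G(w)$ and minimizes $\langle d^*,F(\cdot)\rangle$ on $Q$. Thus $s$ is a solution pair, and it satisfies (M) with the multiplier $\xi$. It is $\omega$-stable because $s+b+\psi(w_2+b)e\in S$ for small $b\in W_2$.

By Theorem 3.1(ii), $\operatorname{cl}C(s)$ is a half-space for almost every such $w$. Being contained in $\{\xi\ge0\}$, it equals this set. Take $u$ from (18) for $q=w_2$, and put $h=u+e/(2n)$. Then $h\in\operatorname{int}\operatorname{cl}C(s)$.

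Suppose that $s+th\in S$ for some $t>0$. Since $K\subset L$, comparison of the $W_2$-components gives $w_2+tu\in U$, so $t<1/n$. Applying $\xi$ and using (18) with $N\subset N_0$, we get

$$t/(2n)=\xi(s+th)\ge\psi(w_2+tu)\ge t/n,$$

which is absurd. So $h\notin C(s)$. By Lemmas 1.1 and 3.1, (A) fails at almost every point of $W_1\times N$, a set of positive measure in $W$. □

We now state the conclusions in terms of the data. Write $G=(G_1,G_2)$ according to $Z=\operatorname{span}E\oplus W_2$.

**Corollary 3.1.** Let $Q$ be an open subset of a Euclidean space, and let $F,G$ be single-valued. Let $G_2$ be of class $C^\infty$, and let $F,G_1$ be locally Hölder continuous with exponent $\alpha\in(0,1]$. If $k\le2$, or if $k\ge3$ and $\alpha>1-1/k$, then (A) and (M) are equivalent at almost every solution pair.

**Proof.** The image is $\sigma$-compact, hence Souslin. By Theorem 3.1, we may assume that $k\ge2$. By Sard's theorem, the pairs for which $p_2$ is a critical value of $G_2$ form a negligible set.

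Let $s$ be any other solution pair, and write $s=(F,G)(x_0)+\kappa$ with $\kappa\in K$. Then $G_2(x_0)=p_2$, and $G_2$ is a submersion at $x_0$. For small $b\in W_2$, there exists $x(b)\in Q$ with $G_2(x(b))=p_2+b$ and $|x(b)-x_0|=O(|b|)$. The point $(F,G)(x(b))+\kappa\in S$ has the form $s+b+l$, with $l\in L$ and $|l|=O(|b|^\alpha)$. So $s$ is $r^\alpha$-stable, and Theorems 2.1 and 3.2 apply. □

**Corollary 3.2.** Let $k\ge2$ and $0<\mu<(k-1)/(k+1)$. There is a problem with $Q$ open and convex, $G$ linear, and $F$ equal to a linear map plus a map with modulus $\omega_\mu$, for which a nonnegligible set of solution pairs satisfies (M) but not (A).

**Proof.** Combine Theorems 2.2 and 3.2. □

Thus the restriction $k\le1$ in Theorem 3.1(iii) is sharp. Also, $\omega_\mu(r)=o((\log(1/r))^{-a})$ for every $a>0$. So, for $k\ge2$, Hölder continuity in Corollary 3.1 cannot be replaced by Dini continuity or by any logarithmic modulus.

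**Example 3.1.** An exceptional set is needed even for $k=0$. Let $D=R_+$, $E=R^2_+$, and $Q=\{1,2,3\}$, and let $(F,G)(i)$ be the $i$th unit vector of $R^3$. The solution pair $s=(1,0,0)$ satisfies (M) with the multiplier $(1,1,1)$. The cone $C(s)$ is closed and meets the kernel of this multiplier in exactly two noncollinear rays. Hence it is not convex, and (A) fails.

**Remark 3.1.** The necessity results of Refs. 5–7 are pointwise, but they are confined to two-dimensional images. Theorem 3.1 and Corollary 3.1 allow any finite number of objectives and inequalities, at the price of a null set that Example 3.1 shows to be unavoidable.

The results also locate the difference between the notions of Refs. 1 and 2. By Theorem 3.1(ii), a multiplier forces near subconvexlikeness almost everywhere, for every $k$. The only part of (A) that can fail on a nonnegligible set of pairs satisfying (M) is Sach's additional requirement $\operatorname{int}\operatorname{cl}C(s)=\operatorname{int}C(s)$, which is condition (19) of Ref. 1.

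**Remark 3.2.** Theorem 3.2 is an exact criterion, but we have not determined all the admissible moduli. For $k=2$, a gap remains between $\omega_*$ and the moduli $\omega_\mu$ with $\mu<1/3$. For $k\ge3$, our arguments do not decide the Hölder exponents $\alpha\le1-1/k$.
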